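# An Elementary Proof of Local Feedback Stabilization for McKean–Vlasov PDEs on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalise, Moschen, and Pavliotis proved that a Riccati feedback, acting through potentials built from finitely many eigenfunctions of the linearization, locally stabilizes a stationary state of the McKean–Vlasov equation on the torus at any prescribed rate. We give a short, self-contained proof, valid for Lipschitz potentials, an even interaction, and any bounded positive definite state weight. In eigenfunction coordinates the operator Riccati equation is triangular, and we solve it with one matrix square root. The formula shows that the linearized closed loop is dissipative in an explicit norm, and the nonlinear theorem follows from a differential inequality. No Hautus test, infinite-dimensional Riccati theory, or maximal regularity theorem is used. The initial perturbation must be square integrable, but it needs to be small only in $H^{-1}$.

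## 1. Introduction

The density of a large population of diffusing particles with mean-field interaction on $\Omega=(\mathbb R/2\pi\mathbb Z)^d$ obeys the *McKean–Vlasov equation*. We study its controlled form

$$
\partial_t\mu=\nabla\cdot\Big[\sigma\nabla\mu+\mu\nabla\Big(V+W*\mu+\sum_{j=1}^m u_j(t)\alpha_j\Big)\Big]. \tag{1.1}
$$

Here $\sigma>0$ measures the noise, $V$ and $W$ are the external and interaction potentials, the $\alpha_j$ are fixed shape functions, and the $u_j$ are real controls. For $u=0$, the stationary densities are the solutions of

$$
\bar\mu=Z^{-1}e^{-\Phi/\sigma},\qquad \Phi=V+W*\bar\mu, \tag{1.2}
$$

with $Z$ a normalizing constant. There may be several, and some may be unstable. The problem is to choose $u$ as a function of $\mu$ so that a given $\bar\mu$ attracts nearby solutions at a given rate $\delta>0$.

For $W=0$, a Riccati feedback with this property was constructed by Breiten, Kunisch, and Pfeiffer [3]. Kalise, Moschen, and Pavliotis extended the result to (1.1) in [9, Thm. 3.6 and Cor. 3.7]. They transform the linearization into a compact perturbation of a Schrödinger operator, locate its spectrum, and verify a Hautus condition. Infinite-dimensional linear-quadratic theory then supplies the feedback. Interpolation and maximal regularity prepare a contraction argument on the half-line.

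The same authors have since used the self-adjointness of the linearization in a weighted $H^{-1}$ space [10]. This structure goes back to Otto [14] and, for the Kuramoto model, to [2]. For state weights that are *diagonal* in an orthonormal eigenbasis, they solve the Riccati equation mode by mode and obtain local stabilization [10, Thm. B]. Another proof for diagonal weights and $C^2$ potentials is given in [12, Prop. 1 and App. A]. For less structured Riccati operators, [11, Cor. 3.3] returns to maximal regularity. Our comparison with [10, 12] rests on their statements. We have not examined their nonlinear estimates, which may share steps with Section 3.4.

The diagonal case does not cover the theorem of [9], where the weight is an arbitrary positive operator on $L^2(\bar\mu^{-1})$. Even the identity is diagonal only if the linearization is symmetric in that space, and the failure of this symmetry is the difficulty addressed in [9]. We show that the general case can also be solved by hand.

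### 1.1. Contributions and main results

Let $V,W$ be Lipschitz, with $W$ even, and let $\mathcal L$ be the linearization at any stationary density $\bar\mu$. We keep the design of [9]. The shape functions solve $\nabla\cdot(\bar\mu\nabla\alpha_j)=\psi_j$, where $\psi_1,\dots,\psi_m$ are the zero-mean eigenfunctions of $\mathcal L$ with eigenvalues $\lambda_j\ge-\delta$. The feedback is $u=-\mathcal B^*\Pi(\mu-\bar\mu)$, where $\mathcal Bu=\sum_j u_j\psi_j$ and

$$
(\mathcal L^*+\delta)\Pi+\Pi(\mathcal L+\delta)-\Pi\mathcal B\mathcal B^*\Pi+\mathcal M=0 \tag{1.3}
$$

for a bounded, self-adjoint, positive definite weight $\mathcal M$.

The main observation is that the leading $m\times m$ block of (1.3) is a closed equation, whether or not $\mathcal M$ is diagonal. Write $P$ and $M_0$ for the leading blocks of $\Pi$ and $\mathcal M$, and let $\Lambda=\operatorname{diag}(\lambda_j+\delta)_{j\le m}$. That equation is

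$$
(P-\Lambda)^2=\Lambda^2+M_0 .
$$

All other entries of $\Pi$ then follow from linear equations (Proposition 3.3). The controlled block of the shifted closed loop is $-(\Lambda^2+M_0)^{1/2}$, which is symmetric and negative definite. The other modes do not feel the control at the linear level. A weighted sum of squares of the coordinates is therefore a Lyapunov function (Lemma 3.2), and it remains one for the nonlinear equation.

The outcome is Theorem 3.6 and Corollary 3.7. If $\mu_0\in L^2$ has mass one and $\|\mu_0-\bar\mu\|_{H^{-1}}$ is small, the closed loop has a unique global weak solution, and

$$
\|\mu(t)-\bar\mu\|_{\bar\mu^{-1}}\le Ce^{-\delta t}\|\mu_0-\bar\mu\|_{\bar\mu^{-1}},\qquad t\ge0 .
$$

We also obtain the space-time bound of [9] (see Remark 3.8). Compared with [9], smallness is required in a weaker norm, and no second derivatives of $V$ or $W$ are needed. For local convergence in negative Sobolev norms without control, see [6].

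Several ingredients are classical.

- Splitting off finitely many modes goes back at least to [15]. Lyapunov functions that weight them against a spectral tail appear in [4], and Lyapunov arguments for Riccati feedback in [1].
- The block reduction of a matrix Riccati equation along the controllable subspace is standard (see, e.g., [16]). The square-root solution for a symmetric state matrix is folklore, and its scalar form is used in [10, 12].
- The final step is the small-data Galerkin argument familiar from the Navier–Stokes equations [13]. We prove it directly instead of quoting the principle of linearized stability [8].

Our contribution is to combine these into an explicit solution of (1.3) for general weights, which replaces the abstract theory in [9]. No result of [3] or [9]–[12] is used in the proofs.

### 1.2. Outline of the paper

Section 2 diagonalizes the linearization. Section 3 computes the feedback and proves the theorem. Section 4 works out an example.

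## 2. Preliminaries

### 2.1. Notation

All spaces are real. For $s\in\{-1,0,1\}$, let $\mathcal X^s$ be the zero-mean subspace of $H^s(\Omega)$. We write $\langle\cdot,\cdot\rangle$ for the $L^2$ product and for the $H^{-1}$–$H^1$ pairing. On $\mathcal X^0$, adjoints refer to $\langle y,w\rangle_{\bar\mu^{-1}}=\int_\Omega yw/\bar\mu$. The symbol $\asymp$ means equality up to positive constant factors. For $0<T\le\infty$, set

$$
\mathcal Y_T=L^2(0,T;\mathcal X^1)\cap H^1(0,T;\mathcal X^{-1}).
$$

Besides the Poincaré, Rellich, and Sobolev theorems, we use three textbook facts.

- **(F1)** Let $E\subset F$ be a dense, compact embedding of infinite-dimensional Hilbert spaces. Then $F$ has an orthonormal basis $(\psi_j)$ that is an orthogonal basis of $E$, with $(\psi_j,w)_E=\omega_j(\psi_j,w)_F$ for $w\in E$ and $0<\omega_j\uparrow\infty$. This is the spectral theorem for compact symmetric operators [5, App. D].
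- **(F2)** If $f\in L^2(\Omega)$ and $\Delta f\in L^q(\Omega)$ with $2\le q<\infty$, then $f\in W^{2,q}(\Omega)$ [7, Ch. 9].
- **(F3)** $\mathcal Y_T$ embeds continuously into the bounded continuous $\mathcal X^0$-valued functions [5, Sec. 5.9].

### 2.2. Model setup

**Assumption 2.1 (Model).** We have $\sigma>0$, $V,W\in W^{1,\infty}(\Omega)$, and $W(-x)=W(x)$. The probability density $\bar\mu$ satisfies (1.2).

This assumption is in force throughout. It makes $\Phi$, $\bar\mu$, and $1/\bar\mu$ Lipschitz. Since $\sigma\nabla\bar\mu=-\bar\mu\nabla\Phi$, the linearization $\mathcal L:\mathcal X^1\to\mathcal X^{-1}$ factors as

$$
\mathcal Ly=\nabla\cdot(\sigma\nabla y+y\nabla\Phi+\bar\mu\nabla W*y)=\nabla\cdot(\bar\mu\nabla Sy),\qquad Sy=\frac{\sigma y}{\bar\mu}+W*y. \tag{2.1}
$$

The operator $S$ is symmetric in $L^2$ because $W$ is even.

### 2.3. Spectral analysis of the linearization

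We give a direct proof of the diagonalization known from [2, 10], in the form needed below.

**Lemma 2.2 (Eigenfunction coordinates).** *There are real numbers $\lambda_j\downarrow-\infty$ and functions $\psi_j\in\mathcal X^1$, with $\mathcal L\psi_j=\lambda_j\psi_j$, such that the following hold.*

*(i) For $s\in\{-1,0,1\}$, the space $\mathcal X^s$ consists exactly of the sums $y=\sum_jy_j\psi_j$ for which the series below is finite, and*

$$
\|y\|_{H^s}^2\asymp\sum_j(1+|\lambda_j|)^{s+1}y_j^2 .
$$

*(ii) For every eigenfunction $\psi\in\mathcal X^1$, the solution $\alpha\in\mathcal X^1$ of $\nabla\cdot(\bar\mu\nabla\alpha)=\psi$ lies in $W^{2,q}$ for all $q<\infty$. In particular, $\nabla\alpha$ is bounded.*

*Proof.* By the Riesz and Poincaré theorems, $-\nabla\cdot(\bar\mu\nabla\,\cdot\,):\mathcal X^1\to\mathcal X^{-1}$ has a bounded inverse $G$. Thus

$$
[f,h]=\langle f,Gh\rangle=\int_\Omega\bar\mu\,\nabla Gf\cdot\nabla Gh
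$$

is an equivalent inner product on $\mathcal X^{-1}$. For $y\in\mathcal X^0$,

$$
|\langle W*y,y\rangle|\le\|W*y\|_{H^1}\|y\|_{H^{-1}}\le C\|y\|_{L^2}[y,y]^{1/2}.
$$

Hence $\langle Sy,w\rangle+\beta[y,w]$ is an equivalent inner product on $\mathcal X^0$ for large $\beta$. Apply (F1) to these two inner products and put $\lambda_j=\beta-\omega_j$. This gives (i) for $s=-1,0$, together with

$$
\langle S\psi_j,w\rangle=-\lambda_j[\psi_j,w],\qquad w\in\mathcal X^0 .
$$

So $S\psi_j+\lambda_jG\psi_j$ is constant. It follows that $\psi_j\in H^1$ and, by (2.1), that $\mathcal L\psi_j=\lambda_j\psi_j$.

Now let $y\in\mathcal X^1$. By (2.1), $G\mathcal Ly+Sy$ is constant. Therefore

$$
[\mathcal Ly,\psi_j]=-\langle Sy,\psi_j\rangle=\lambda_jy_j,\qquad \|\mathcal Ly\|_{H^{-1}}\asymp\|\nabla Sy\|_{L^2}.
$$

The difference $\nabla Sy-\sigma\bar\mu^{-1}\nabla y$ is bounded in $L^2$ by $C\|y\|_{L^2}$. Consequently,

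$$
\|y\|_{H^1}^2\asymp\|\mathcal Ly\|_{H^{-1}}^2+\|y\|_{L^2}^2\asymp\sum_j(1+|\lambda_j|)^2y_j^2 .
$$

Since $\mathcal X^1$ is complete and contains every $\psi_j$, this proves (i) for $s=1$.

For (ii), the relation $\mathcal L\psi=\lambda\psi$ says that $S\psi-\lambda\alpha$ is a constant $c$. Hence

$$
\sigma\Delta\alpha=\nabla\Phi\cdot\nabla\alpha+\sigma\psi/\bar\mu=\nabla\Phi\cdot\nabla\alpha+\lambda\alpha-W*\psi+c .
$$

As $\nabla\Phi$ and $W*\psi$ are bounded, (F2) shows that $\alpha\in W^{1,q}$ implies $\alpha\in W^{2,q}$. Start from $q=2$ and iterate with the Sobolev embedding. ∎

In these coordinates $(\mathcal Ly)_j=\lambda_jy_j$. Thus all eigenvalues are real, and each eigenspace is spanned by finitely many $\psi_j$. The lemma remains true after any change of basis inside finitely many eigenspaces. From now on we use only its statement, so no normalization or orthogonality of the controlled eigenfunctions is assumed.

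## 3. The control problem and its Riccati feedback

### 3.1. Formulation

**Assumption 3.1 (Design).** Fix $\delta>0$, and let $m$ be the number of indices with $\lambda_j\ge-\delta$. The functions $\psi_1,\dots,\psi_m$ are any linearly independent real eigenfunctions for $\lambda_1,\dots,\lambda_m$, and $\nabla\cdot(\bar\mu\nabla\alpha_j)=\psi_j$. The weight $\mathcal M$ is bounded, self-adjoint, and nonnegative on $\mathcal X^0$. With $M_{ij}=\langle\mathcal M\psi_i,\psi_j\rangle_{\bar\mu^{-1}}$, the matrix $M_0=(M_{ij})_{i,j\le m}$ is positive definite.

This assumption also holds from now on. Its last condition is automatic when $\mathcal M$ is positive definite. If $m=0$, all matrices and controls below are absent. Put

$$
\Lambda=\operatorname{diag}(\lambda_j+\delta)_{j\le m},\qquad \nu_j=-(\lambda_j+\delta)>0\quad(j>m),\qquad \mathcal Bu=\sum_{j\le m}u_j\psi_j .
$$

For $n\ge m$, let $E_n=\operatorname{span}\{\psi_1,\dots,\psi_n\}$ and $\mathcal Q_ny=\sum_{j\le n}y_j\psi_j$.

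In terms of $y=\mu-\bar\mu$, equation (1.1) reads

$$
\partial_ty=\mathcal Ly+\mathcal Bu+\nabla\cdot\Big[y\Big(\nabla W*y+\sum_{j\le m}u_j\nabla\alpha_j\Big)\Big]. \tag{3.1}
$$

A *global weak solution* belongs to $\mathcal Y_T$ for every finite $T$ and satisfies the equation in $\mathcal X^{-1}$ for almost every $t$.

As usual, a bounded self-adjoint operator $\Pi$ on $\mathcal X^0$ solves (1.3) if

$$
2\langle\Pi y,(\mathcal L+\delta)y\rangle_{\bar\mu^{-1}}-|\mathcal B^*\Pi y|^2+\langle\mathcal My,y\rangle_{\bar\mu^{-1}}=0 \tag{3.2}
$$

for all $y$ in $\operatorname{dom}\mathcal L=\{y\in\mathcal X^1:\mathcal Ly\in\mathcal X^0\}$.

### 3.2. An explicit gain

We first write down the feedback, and identify it with $\mathcal B^*\Pi$ in Section 3.3. Let

$$
D=(\Lambda^2+M_0)^{1/2},\qquad k_j=(D+\nu_jI)^{-1}(M_{ij})_{i\le m}\in\mathbb R^m\quad(j>m).
$$

For $y=\sum_jy_j\psi_j$, write $\xi=(y_1,\dots,y_m)$ and define

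$$
\mathcal Ky=(\Lambda+D)\xi+\mathcal Ry,\qquad \mathcal Ry=\sum_{j>m}y_jk_j. \tag{3.3}
$$

Each functional $y\mapsto\langle\mathcal M\psi_i,y\rangle_{\bar\mu^{-1}}=\sum_jM_{ij}y_j$ is bounded on $\mathcal X^0$. Lemma 2.2 therefore gives $\sum_{j>m}M_{ij}^2/\nu_j<\infty$. Since $|k_j|^2\le\nu_j^{-2}\sum_{i\le m}M_{ij}^2$, the number $g^2=\sum_{j>m}|k_j|^2$ is finite, and $\mathcal K$ is bounded on $\mathcal X^{-1}$.

The shifted closed-loop operator $\mathcal A=\mathcal L+\delta-\mathcal B\mathcal K$ is triangular:

$$
\big((\mathcal Ay)_j\big)_{j\le m}=-D\xi-\mathcal Ry,\qquad (\mathcal Ay)_j=-\nu_jy_j\quad(j>m). \tag{3.4}
$$

In particular, it preserves every $E_n$. To absorb the coupling $\mathcal R$, we give the controlled modes a small weight. Let $\theta>0$ be the smallest of $1$, $\nu_{m+1}$, and the eigenvalues of $D$. Set $\gamma=\theta^3/(1+g^2)$ and

$$
(y,w)_s=\gamma\sum_{j\le m}y_jw_j+\sum_{j>m}\nu_j^{s+1}y_jw_j,\qquad\|y\|_s^2=(y,y)_s .
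$$

By Lemma 2.2, $\|\cdot\|_s$ is an equivalent norm on $\mathcal X^s$. The projections $\mathcal Q_n$ are orthogonal for all three products. By Cauchy–Schwarz,

$$
|(f,y)_0|\le\|f\|_{-1}\|y\|_1,\qquad\text{in particular}\quad\|y\|_0^2\le\|y\|_{-1}\|y\|_1. \tag{3.5}
$$

**Lemma 3.2 (Dissipation).** *For $y\in\mathcal X^1$ and $s\in\{-1,0\}$,*

$$
(\mathcal Ay,y)_s\le-\tfrac\theta2\|y\|_{s+1}^2 .
$$

*Proof.* By (3.4),

$$
(\mathcal Ay,y)_s\le-\gamma\theta|\xi|^2+\gamma|\xi||\mathcal Ry|-\sum_{j>m}\nu_j^{s+2}y_j^2 .
$$

The middle term is at most $\frac{\gamma\theta}2|\xi|^2+\frac{\gamma g^2}{2\theta}\sum_{j>m}y_j^2$. Since $\gamma g^2/\theta\le\theta^2\le\nu_j^{s+2}$, it cancels at most half of each negative term. ∎

### 3.3. The algebraic Riccati equation

**Proposition 3.3 (Solution of the Riccati equation).** *Equation (3.2) has exactly one bounded, self-adjoint, nonnegative solution $\Pi$, and $\mathcal B^*\Pi=\mathcal K$.*

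*Proof.* If $y\in\operatorname{dom}\mathcal L$, then $\mathcal Q_ny\to y$ and $\mathcal L\mathcal Q_ny=\mathcal Q_n\mathcal Ly\to\mathcal Ly$ in $\mathcal X^0$. So it suffices to test (3.2) on finite sums. With $p_{ij}=\langle\Pi\psi_i,\psi_j\rangle_{\bar\mu^{-1}}$, it is equivalent to

$$
(\lambda_i+\lambda_j+2\delta)p_{ij}-\sum_{l\le m}p_{li}p_{lj}+M_{ij}=0,\qquad i,j\ge1. \tag{3.6}
$$

*Uniqueness.* Let $\Pi\ge0$ be a solution and let $P=(p_{ij})_{i,j\le m}$. For $i,j\le m$, equation (3.6) says that $(P-\Lambda)^2=\Lambda^2+M_0$. If $(P-\Lambda)e=\tau e$ with $|e|=1$, then

$$
\tau=e\cdot Pe-e\cdot\Lambda e\ge-|\Lambda e|,\qquad\tau^2=|\Lambda e|^2+e\cdot M_0e>|\Lambda e|^2 .
$$

Hence $\tau>0$, and $P-\Lambda$ is the positive square root $D$. The cases $i\le m<j$ and $i,j>m$ of (3.6) are now linear, and we obtain in turn

$$
P=\Lambda+D,\qquad(p_{ij})_{i\le m}=k_j\quad(j>m),\qquad p_{ij}=\frac{M_{ij}-k_i\cdot k_j}{\nu_i+\nu_j}\quad(i,j>m). \tag{3.7}
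$$

These formulas determine $\Pi$. Since $(\mathcal B^*\Pi y)_i=\sum_jp_{ij}y_j$, they also give $\mathcal B^*\Pi=\mathcal K$.

*Existence.* The symmetric array (3.7) solves (3.6) and defines a bilinear form $p$ on finite sums. We must show that $p$ is nonnegative and bounded. Let $z_0\in E_n$, and solve $\dot z=\mathcal Az$ in $E_n$ with $z(0)=z_0$. Lemma 3.2 gives $\frac d{dt}\|z\|_{-1}^2\le-\theta\|z\|_0^2$. Thus $z(t)\to0$ and $\theta\int_0^\infty\|z\|_0^2\,dt\le\|z_0\|_{-1}^2$. By (3.6),

$$
\frac d{dt}p(z,z)=2p(z,(\mathcal L+\delta)z)-2|\mathcal Kz|^2=-\langle\mathcal Mz,z\rangle_{\bar\mu^{-1}}-|\mathcal Kz|^2 .
$$

Integration over $(0,\infty)$ yields $0\le p(z_0,z_0)\le C\|z_0\|_{-1}^2$, with $C$ independent of $n$. So $p$ extends to a bounded nonnegative form on $\mathcal X^0$, and $\Pi$ is the operator representing it. ∎

**Remark 3.4 (Stability and optimality).** The other assertions of [9, Prop. 3.2] are not needed below, but they follow quickly. On $\operatorname{dom}\mathcal L$, the operator $\mathcal A$ is a bounded perturbation of a diagonal generator. Lemma 3.2 and density give $\|e^{t\mathcal A}z_0\|_0\le e^{-\theta^2t/2}\|z_0\|_0$. In particular, $(\mathcal L,\mathcal B)$ is $\delta$-stabilizable.

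Along $\dot z=(\mathcal L+\delta)z+\mathcal Bv$, equation (3.6) gives

$$
\int_0^T\big(\langle\mathcal Mz,z\rangle_{\bar\mu^{-1}}+|v|^2\big)\,dt+p(z(T),z(T))=p(z_0,z_0)+\int_0^T|v+\mathcal Kz|^2\,dt,
$$

first for $z_0\in E_n$ and then for $z_0\in\mathcal X^0$ by continuity. Suppose that the cost integral on the left is finite for $T=\infty$. Then $z\in L^2(0,\infty;\mathcal X^0)$, because the modes $j>m$ decay exponentially and $M_0>0$. Hence $p(z(T),z(T))\to0$ along a sequence $T\to\infty$, and $v=-\mathcal Kz$ is the unique optimal control.

### 3.4. Local exponential stabilization

With $u=-\mathcal B^*\Pi y=-\mathcal Ky$, equation (3.1) becomes

$$
\partial_ty=(\mathcal A-\delta)y+\mathcal N(y,y), \tag{3.8}
$$

where

$$
\mathcal N(y,w)=\nabla\cdot(y\,b[w]),\qquad b[w]=\nabla W*w-\sum_{j\le m}(\mathcal Kw)_j\nabla\alpha_j .
$$

**Lemma 3.5 (Nonlinear estimate).** *There is $\kappa>0$ such that*

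$$
\|\mathcal N(y,w)\|_{-1}\le\kappa\|y\|_0\|w\|_0,\qquad y,w\in\mathcal X^0. \tag{3.9}
$$

*Consequently, for $y\in\mathcal X^1$ and $s\in\{-1,0\}$,*

$$
|(\mathcal N(y,y),y)_s|\le\kappa\|y\|_{-1}\|y\|_{s+1}^2. \tag{3.10}
$$

*Proof.* The functions $\nabla W$ and $\nabla\alpha_j$ are bounded, so $\|b[w]\|_{L^\infty}\le C\|w\|_0$. Now (3.9) follows from $\|\nabla\cdot F\|_{H^{-1}}\le\|F\|_{L^2}$. For $s=-1$, inequality (3.10) is Cauchy–Schwarz. For $s=0$, use (3.5) twice:

$$
|(\mathcal N(y,y),y)_0|\le\kappa\|y\|_0^2\|y\|_1\le\kappa\|y\|_{-1}\|y\|_1^2 .\qquad∎
$$

**Theorem 3.6 (Local stabilization).** *Let Assumptions 2.1 and 3.1 hold, and let $y_0\in\mathcal X^0$ satisfy $\|y_0\|_{-1}\le\theta/(4\kappa)$. Then (3.1), with the Riccati feedback $u=-\mathcal B^*\Pi y$, has a unique global weak solution with $y(0)=y_0$. For $s\in\{-1,0\}$ and $t\ge0$,*

$$
e^{2\delta t}\|y(t)\|_s^2+\frac\theta2\int_0^te^{2\delta\tau}\|y(\tau)\|_{s+1}^2\,d\tau\le\|y_0\|_s^2. \tag{3.11}
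$$

*Moreover, $\|e^{\delta t}y\|_{\mathcal Y_\infty}\le C_0\|y_0\|_{\bar\mu^{-1}}$, with $C_0$ independent of $y_0$.*

*Proof.* *Step 1: decay.* Consider the polynomial ODE in $E_n$

$$
\dot y^n=(\mathcal A-\delta)y^n+\mathcal Q_n\mathcal N(y^n,y^n),\qquad y^n(0)=\mathcal Q_ny_0. \tag{3.12}
$$

By Lemma 3.2 and (3.10),

$$
\frac12\frac d{dt}\|y^n\|_s^2+\delta\|y^n\|_s^2\le-\Big(\frac\theta2-\kappa\|y^n\|_{-1}\Big)\|y^n\|_{s+1}^2,\qquad s\in\{-1,0\}. \tag{3.13}
$$

The case $s=-1$ shows that $\|y^n\|_{-1}$ cannot increase while it is below $\theta/(2\kappa)$. It therefore never exceeds $\theta/(4\kappa)$, and $y^n$ is global. The bracket in (3.13) is then at least $\theta/4$. Integration gives (3.11) for $y^n$.

*Step 2: convergence and uniqueness.* Let $n<l$ and $w=y^n-y^l$. Let $R$ bound $\|y^n\|_0$ and $\|y^l\|_0$ on $[0,T]$. By Step 1 we may take $R=\|y_0\|_0$. We have

$$
\dot w=(\mathcal A-\delta)w+\mathcal N(w,y^n)+\mathcal N(y^l,w)+r,
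$$

where $r=(I-\mathcal Q_l)\mathcal N(y^l,y^l)-(I-\mathcal Q_n)\mathcal N(y^n,y^n)$. The first $n$ coordinates of $r$ vanish, and $\|r\|_{-1}\le2\kappa R^2$. Lemma 3.2 and (3.9) give

$$
\frac12\frac d{dt}\|w\|_{-1}^2+\frac\theta2\|w\|_0^2\le2\kappa R\big(\|w\|_{-1}+R\,\nu_{n+1}^{-1/2}\big)\|w\|_0 .
$$

Also $\|w(0)\|_{-1}^2\le R^2/\nu_{n+1}$. By the inequalities of Young and Grönwall,

$$
\sup_{[0,T]}\|w\|_{-1}^2+\int_0^T\|w\|_0^2\,dt\le\frac{C(T,R)}{\nu_{n+1}} .
$$

Thus $y^n$ converges to some $y$ in $C([0,T];\mathcal X^{-1})\cap L^2(0,T;\mathcal X^0)$ for every finite $T$.

The same computation applies to the difference of two weak solutions with the same initial value. Indeed, they lie in $H^1(0,T;\mathcal X^{-1})$ and are bounded in $\mathcal X^0$ by (F3). In that case $r=0$ and $w(0)=0$, so $w=0$. This proves uniqueness.

*Step 3: the limit.* Fatou's lemma gives (3.11) for $y$. By (3.9), $\mathcal N(y^n,y^n)\to\mathcal N(y,y)$ in $L^1(0,T;\mathcal X^{-1})$. Using (3.4), we may pass to the limit in each coordinate of the time-integrated form of (3.12). By (3.9) and (3.11), the right-hand side of (3.8) lies in $L^2(0,T;\mathcal X^{-1})$. Hence $y$ is a weak solution.

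Finally, $z=e^{\delta t}y$ satisfies $\partial_tz=\mathcal Az+e^{\delta t}\mathcal N(y,y)$. By (3.5) and (3.9),

$$
\|\partial_tz\|_{-1}\le\|\mathcal Az\|_{-1}+\kappa\|y\|_{-1}\|z\|_1\le C\|z\|_1 .
$$

The bound in $\mathcal Y_\infty$ now follows from (3.11) with $s=0$. ∎

Equivalence of norms and the boundedness of $\mathcal K$ give the statement in the original variables.

**Corollary 3.7 (Exponential decay).** *Under Assumptions 2.1 and 3.1, there are $\varepsilon,C>0$ with the following property. Let $\mu_0\in L^2(\Omega)$ have mass one, and suppose that $\|\mu_0-\bar\mu\|_{H^{-1}}\le\varepsilon$ or $\|\mu_0-\bar\mu\|_{\bar\mu^{-1}}\le\varepsilon$. Then (1.1) with $u=-\mathcal B^*\Pi(\mu-\bar\mu)$ has a unique global weak solution starting from $\mu_0$, and*

$$
\|\mu(t)-\bar\mu\|_{\bar\mu^{-1}}+|u(t)|\le Ce^{-\delta t}\|\mu_0-\bar\mu\|_{\bar\mu^{-1}},\qquad t\ge0 .
$$

**Remark 3.8 (The constants in [9]).** Theorem 3.6 of [9] is stated for $z/\sqrt{\bar\mu}$, where $z=e^{\delta t}y$. Since $\bar\mu^{\pm1/2}$ are Lipschitz, this only replaces our norms by equivalent ones. That theorem has the radius $3/(16C^2\widetilde C)$ and the solution bound $\rho=1/(4C\widetilde C)$. Here $C$ and $\widetilde C$ are constants of unspecified size for which

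$$
\|z\|_{\mathcal Y_\infty}\le C\big(\|z(0)\|_{\bar\mu^{-1}}+\|f\|_{L^2H^{-1}}\big)\quad\text{when }\partial_tz=\mathcal Az+f,
$$

$$
\|F(z)-F(w)\|_{L^2H^{-1}}\le\widetilde C\big(\|z\|_{\mathcal Y_\infty}+\|w\|_{\mathcal Y_\infty}\big)\|z-w\|_{\mathcal Y_\infty},\qquad F(z)=e^{-\delta t}\mathcal N(z,z).
$$

Both constants may be enlarged freely, and for large values the statement is contained in our Theorem 3.6.

Our lemmas also give it for *every* admissible pair. The second estimate follows from (3.9) and (F3). For the first, if $z(0)$ and $f$ take values in $E_n$, Lemma 3.2 gives

$$
\frac d{dt}\|z\|_0^2+\frac\theta2\|z\|_1^2\le\frac2\theta\|f\|_{-1}^2,
$$

and the equation then bounds $\partial_tz$. Solvability and the estimate for general data follow by density, and uniqueness from Lemma 3.2 with $s=-1$. Now argue as in [3, 9]. The Picard map preserves the ball of radius $\rho$, since $C\big(3/(16C^2\widetilde C)+\widetilde C\rho^2\big)=\rho$. Its Lipschitz constant there is at most $2C\widetilde C\rho=1/2$, so it has a unique fixed point in that ball.

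In [9] the interaction part of $F$ is printed with the factor $e^{-2\delta t}$, whereas the substitution gives $e^{-\delta t}$. All our estimates hold with either factor.

## 4. An example: the noisy Kuramoto model

Take $d=1$, $\sigma=1/2$, $V=0$, $W=-K\cos x$ with $K>1$, and $\bar\mu=1/(2\pi)$. The first harmonics have the unstable eigenvalue $(K-1)/2$. The harmonics of order $n\ge2$ have eigenvalue $-n^2/2$. For $0<\delta<2$ we therefore have $m=2$, and we may take $\alpha_1=\sin x$, $\alpha_2=\cos x$, and $\psi_j=-\alpha_j/(2\pi)$.

Let $\mathcal M=\eta I$ with $\eta>0$, and put $\ell=(K-1)/2+\delta$. Then $M_0=(\eta/2)I$ and $\mathcal R=0$, so (3.3) reduces to the diagonal formula of [10]:

$$
u_j=2\Big(\ell+\sqrt{\ell^2+\eta/2}\Big)\int_\Omega\alpha_j\,\mu\,dx .
$$

The closed loop is again a Kuramoto equation, with the subcritical coupling $1-2\delta-2\sqrt{\ell^2+\eta/2}$.

The example also shows what smallness in $H^{-1}$ adds. For any probability density $f\in L^2(\Omega)$, let $\mu_0(x)=f(nx)$ with $n\in\mathbb N$. Its $L^2$ distance from $\bar\mu$ does not depend on $n$ and can be arbitrarily large. Its $H^{-1}$ distance is $O(1/n)$, so Corollary 3.7 applies for all large $n$.

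## 5. Conclusions

The stabilization theorem of [9] reduces to an eigenfunction expansion, the formula (3.7), and the inequality (3.13). The argument relies on two features of that setting. The interaction is even, which makes the linearization diagonalizable. The control directions are eigenfunctions, which makes the Riccati equation triangular. We make no claim for asymmetric interactions or arbitrary shape functions, and the result remains local.
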